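# A Pathwise Convergence Proof for the Inexact Stochastic Subgradient Projection Method, with a Correction for Pseudomonotone Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits Iiduka's three-part convergence theorem for the inexact stochastic subgradient projection method for stochastic equilibrium problems. The main contribution is a short proof of the first part, which treats nonmonotone bifunctions. The proof works on one sample path at a time and uses no martingales or conditional expectations. Under the original hypotheses it gives a stronger conclusion: the whole sequence converges, and its limit solves almost every sampled problem. The second and third parts, which treat pseudomonotone bifunctions, are false as stated, and we give a one-dimensional counterexample to both. We then prove both when the sampled problems have a common solution, even on an unbounded constraint set. For the third part, this additional hypothesis is also necessary.

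**Keywords** disjunctive sequence · Fejér monotonicity · nonmonotone bifunction · stochastic equilibrium problem · stochastic subgradient projection method

**Mathematics Subject Classification** 65K05 · 65K15 · 90C15

## 1 Introduction

Equilibrium problems [3] give a common formulation of minimization problems, variational inequalities, and Nash games. In the stochastic version, the bifunction is an expectation, and an algorithm sees only random realizations of it.

Iusem and Sosa [8] solved deterministic equilibrium problems by subgradient projection onto an approximately most violated constraint. Iiduka [7] applied such a step to a newly sampled bifunction at each iteration. His main result [7, Theorem 3.1] makes three assertions, under assumptions recalled in Sections 2 and 3.

- **(I)** If the constraints selected during the run have a common point, then almost surely every accumulation point of the iterates solves the stochastic equilibrium problem.
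- **(II)** The same conclusion holds if the constraint set is bounded and almost every sampled bifunction is pseudomonotone.
- **(III)** If the constraint set is bounded and almost every sampled bifunction is strictly pseudomonotone, then the problem has a unique solution and the iterates converge to it almost surely.

The proof of (I) in [7], which is the only one we know, uses the supermartingale convergence theorem and estimates in expectation.

Related results exist for stochastic feasibility problems. Random iterations of continuous paracontractions were analyzed through invariant measures in [5,11], and a general framework for stochastic iterations was developed in [4]. Another line of work isolates a property that holds for almost every sample sequence and then argues deterministically. In [9], the property is that the control is repetitive. In work on the chaos game [1] and on projection methods [10], it is that the sequence is *disjunctive*, meaning that it contains every finite word.

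The first contribution of this paper is a proof of (I) based on the last of these ideas. Once the steps tend to zero, the iterates are almost constant over long stretches of time. A typical sample sequence contains stretches that test, one after another, any prescribed finite list of constraints. A limit of the iterates along these stretches must therefore satisfy every constraint. This proves (I) at full strength and also gives convergence of the whole sequence.

The second contribution concerns (II) and (III). **These two assertions cannot be proved as stated, because they are false.** They need a common solution of the sampled problems or some other additional hypothesis. The same obstruction is known for stochastic Polyak step sizes [13], for Polyak-type extragradient methods [14, Proposition 4.4], and for random function iterations [6, Proposition 2.5], [11, Remark 2.1]. We have not seen its consequence for [7] pointed out. We show that the existence of a common solution is sufficient for (II), and necessary and sufficient for (III).

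Section 2 fixes the notation and the problem. Section 3 recalls the algorithm and proves (I). Section 4 disproves and corrects (II) and (III), and Section 5 concludes.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

We write $\mathbb N=\{0,1,2,\dots\}$ and $B(r)=\{x\in\mathbb R^N:\|x\|\le r\}$, where $\|\cdot\|$ is the Euclidean norm. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and fixes every point of $C$.

A convex function $h\colon\mathbb R^N\to\mathbb R$ is continuous and has a subgradient at every point $x$. Here $g\in\partial h(x)$ means that $h(y)\ge h(x)+\langle y-x,g\rangle$ for all $y$.

A bifunction $H\colon\mathbb R^N\times\mathbb R^N\to\mathbb R$ is *pseudomonotone* if $H(x,y)\ge0$ implies $H(y,x)\le0$. It is *strictly pseudomonotone* if $H(x,y)\ge0$ and $x\ne y$ imply $H(y,x)<0$.

### 2.2 Stochastic equilibrium problem

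We keep the assumptions of [7] and their labels, writing $F_\xi(x,y)$ for $F((x,y);\xi)$.

**Assumption 2.1**

- (A1) *The set $C\subset\mathbb R^N$ is nonempty, closed, and convex.*
- (A2) *For each $\xi\in\Xi$, the bifunction $F_\xi\colon\mathbb R^N\times\mathbb R^N\to\mathbb R$ satisfies $F_\xi(x,x)=0$ for all $x$, is continuous in its first argument, and is convex in its second.*
- (A3) *The random vector $\xi$ has distribution $P$ on $\Xi$. For all $x,y$, the map $\xi\mapsto F_\xi(x,y)$ is measurable with finite expectation $f(x,y):=\mathbb E[F_\xi(x,y)]$.*

**Problem 2.1** *Find a point of*
$$\mathrm{EP}(C,f):=\{x\in C: f(x,y)\ge0\text{ for all }y\in C\}.$$

We also use the set of *common solutions*
$$S:=\{x\in C: x\in \mathrm{EP}(C,F_\xi)\text{ for $P$-almost every }\xi\}.$$
Taking expectations shows that $S\subset\mathrm{EP}(C,f)$.

## 3 Inexact stochastic subgradient projection method

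### 3.1 Algorithm

**Assumption 3.1**

- (C1) *The samples $\xi_0,\xi_1,\dots$ are independent, each with distribution $P$.*
- (C2) *Given $x,y,\xi$, an oracle supplies an element of $\partial F_\xi(x,\cdot)(y)$.*

The following is [7, Algorithm 1], with its two update cases combined through the vector $s_n$.

---

**Algorithm 1** Inexact stochastic subgradient projection method

**Require:** $w_0\in C$, $(\lambda_n)\subset(0,2)$, $(\epsilon_n)\subset[0,+\infty)$. For $n=0,1,2,\dots$:

1. Set $\rho_n:=\max_{j\le n}\|w_j\|$ and $K_n:=C\cap B(\rho_n+1)$.
2. Choose $v_n\in K_n$ such that $r_n:=F_{\xi_n}(v_n,w_n)\ge0$ and $\max_{v\in K_n}F_{\xi_n}(v,w_n)\le r_n+\epsilon_n$.
3. Obtain $g_n\in\partial F_{\xi_n}(v_n,\cdot)(w_n)$.
4. Set $s_n:=r_ng_n/\|g_n\|^2$ if $g_n\ne0$, and $s_n:=0$ otherwise.
5. Set $w_{n+1}:=P_C(w_n-\lambda_ns_n)$.

---

Step 2 can always be carried out. Indeed, $F_{\xi_n}(\cdot,w_n)$ is continuous on the compact set $K_n$ and vanishes at $w_n\in K_n$, so any maximizer is admissible.

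### 3.2 Convergence analysis of Algorithm 1

**Assumption 3.2** *We have $\epsilon_n\to0$, and the following hold.*

- (A4) *There is $M>0$ such that, almost surely, $\|g_n\|\le M$ for all $n$.*
- (A5) *There are $a,b$ such that $0<a\le\lambda_n\le b<2$ for all $n$.*

Assumptions 2.1, 3.1, and 3.2 are in force from now on, and we discard the null set in (A4). For each run of the algorithm, define
$$L_n:=\{u\in C:F_{\xi_n}(v_n,u)\le0\},\qquad L:=\bigcap_{n\in\mathbb N}L_n .$$
Note that $v_n\in L_n$. The hypothesis of (I) is $L\ne\emptyset$.

In [7, (17)], the inequality defining $L_n$ is required to hold almost surely. A point satisfying that requirement for every $n$ belongs to our $L$ almost surely, so that formulation is covered. We also allow the point of $L$ to depend on the entire run.

We begin with the standard estimate for a subgradient projection (compare [2] and [7, Lemma 3.2(i)]).

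**Lemma 3.1** *For every $n\in\mathbb N$,*
$$\|w_{n+1}-u\|^2\le\|w_n-u\|^2-a(2-b)\|s_n\|^2\qquad(u\in L_n),\tag{1}$$
$$F_{\xi_n}(v,w_n)\le M\|s_n\|+\epsilon_n\qquad(v\in K_n).\tag{2}$$

*Proof* For $u\in L_n$, the subgradient inequality gives $0\le r_n\le\langle w_n-u,g_n\rangle$. Hence $\|s_n\|^2\le\langle w_n-u,s_n\rangle$, and
$$\|w_{n+1}-u\|^2\le\|w_n-u-\lambda_ns_n\|^2\le\|w_n-u\|^2-\lambda_n(2-\lambda_n)\|s_n\|^2 .$$
This proves (1). Taking $u=v_n$ in the first sentence shows that $r_n=0$ when $g_n=0$. Thus $r_n=\|g_n\|\|s_n\|$ in all cases, and step 2 gives (2). □

Next we describe the property of the sample that we need. It adapts the disjunctive sequences of [1,10] to a countable family of test sets. A similar family appears in [11, Lemma 4.5].

Fix a countable dense subset $D$ of $C$. A *test set* is a set
$$A(v,U,\eta):=\{\xi\in\Xi:F_\xi(v,y)\ge\eta\text{ for all }y\in U\},$$
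where $v\in D$, $\eta>0$ is rational, and $U\subset\mathbb R^N$ is an open ball with rational center and radius. There are countably many test sets. Each is measurable, since by continuity it suffices to impose the inequality at rational points $y\in U$.

Let $\Xi_0$ be $\Xi$ with all test sets of probability zero removed, so that $P(\Xi_0)=1$. Let $A_1,A_2,\dots$ list $\Xi$ and all test sets of positive probability, with repetitions allowed. Call the sample $(\xi_n)$ *typical* if every $\xi_n$ lies in $\Xi_0$ and, for each $k\ge1$, there is $n_k\ge k$ such that
$$\xi_{n_k+1}\in A_1,\quad \xi_{n_k+2}\in A_2,\quad\dots,\quad \xi_{n_k+k}\in A_k.\tag{3}$$

The next lemma is the only probabilistic step, and it does not involve the algorithm.

**Lemma 3.2** *The sample is almost surely typical.*

*Proof* Almost surely all $\xi_n$ lie in $\Xi_0$. For fixed $k$, the events $\{\xi_{jk+1}\in A_1,\dots,\xi_{jk+k}\in A_k\}$, $j=1,2,\dots$, are independent and have the same positive probability. Almost surely one of them occurs. Now intersect over $k$. □

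**Lemma 3.3** *If the sample is typical, $(w_n)$ is bounded, and $s_n\to0$, then $(w_n)$ converges to a point of $S\cap L$.*

*Proof* Take $n_k$ as in (3), and let $k\to\infty$ along a subsequence for which $w_{n_k}$ converges, say to $x^\star\in C$. Since $\|w_{n+1}-w_n\|\le2\|s_n\|\to0$, we also have $w_{n_k+i}\to x^\star$ for every fixed $i$.

Put $\rho:=\sup_n\|w_n\|$ and $K:=C\cap B(\rho+1)$. Then $\rho_n\uparrow\rho$ and $\|x^\star\|\le\rho$. We claim that
$$F_\xi(v,x^\star)\le0\qquad\text{for all }\xi\in\Xi_0\text{ and }v\in K.\tag{4}$$

Suppose that $F_\xi(v,x^\star)>0$ for some such $\xi$ and $v$. By moving $v$ slightly toward $x^\star$ and then to a nearby point of $D$, we may assume that $v\in D$ and $\|v\|<\rho+1$. By continuity of $F_\xi(v,\cdot)$, the point $\xi$ belongs to a test set $A(v,U,\eta)$ with $x^\star\in U$. Because $\xi\in\Xi_0$, this test set has positive probability, so it equals some $A_i$.

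For $n=n_k+i$ with $k$ large, we have $\xi_n\in A_i$, $w_n\in U$, and $v\in K_n$. Hence (2) gives
$$\eta\le F_{\xi_n}(v,w_n)\le M\|s_n\|+\epsilon_n .$$
The right side tends to zero. This contradiction proves (4).

Taking $(\xi,v)=(\xi_n,v_n)$ in (4) shows that $x^\star\in L$. By (1), $\|w_n-x^\star\|$ is nonincreasing. It tends to zero along a subsequence, so $w_n\to x^\star$.

Finally, let $\xi\in\Xi_0$ and $y\in C$. For small $t>0$, the point $z_t:=(1-t)x^\star+ty$ lies in $K$. Convexity and (4) give
$$0=F_\xi(z_t,z_t)\le(1-t)F_\xi(z_t,x^\star)+tF_\xi(z_t,y)\le tF_\xi(z_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ yields $F_\xi(x^\star,y)\ge0$. Thus $x^\star\in S$. □

We now obtain (I), in a stronger form.

**Theorem 3.1** *Let Assumptions 2.1, 3.1, and 3.2 hold. Almost surely, if $L\ne\emptyset$, then the sequence $(w_n)$ generated by Algorithm 1 converges to a point of $S$. In particular, every accumulation point of $(w_n)$ then belongs to $\mathrm{EP}(C,f)$.*

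*Proof* Let $u\in L$. By (1), $(w_n)$ is bounded and
$$a(2-b)\sum_{n\in\mathbb N}\|s_n\|^2\le\|w_0-u\|^2 .$$
Hence $s_n\to0$, and Lemmas 3.2 and 3.3 apply. □

The following remark compares this proof with the original one.

**Remark 3.1** Both proofs use an inequality of the form (1) and Minty's segment argument [12] (see also [3]), which is the last paragraph of the proof of Lemma 3.3. Deducing convergence from $x^\star\in L$ is the usual Fejér argument, which [7, Remark 3.1] applies in the deterministic case.

Lemma 3.2 and the proof of (4) replace the conditional expectations, the two applications of Jensen's inequality, the supermartingale theorem, and the limits of expectations in [7, (24)–(29)]. Taking $t$ small from the outset removes the separate passage from local to global solutions. The choices of $v_n$ and $g_n$ need not even be measurable or independent of future samples.

We also avoid two steps of [7] that would need further justification. Inequality (29) there bounds the random variable $f(v,x^\star)$ by expectations along a subsequence, although the subsequence may depend on the sample path. The segment argument there uses continuity of $f(\cdot,y)$, although no condition for passing limits through the expectation is assumed. Here all limits are taken for a fixed $\xi$.

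## 4 Application to pseudomonotone bifunctions

### 4.1 A counterexample to (II) and (III)

**Proposition 4.1** *Let $C=[-1,1]$, let $\xi$ be uniform on $\Xi=\{-1,1\}$, and let*
$$F_\xi(x,y):=(x-\xi)(y-x).$$
*Run Algorithm 1 from any $w_0\in C$, with $\epsilon_n=0$ and any step sizes satisfying (A5). Then all hypotheses of (II) and (III) hold, and $\mathrm{EP}(C,f)=\{0\}$. Nevertheless, almost surely both $1$ and $-1$ are accumulation points of $(w_n)$.*

*Proof* The set $C$ is bounded, and Assumption 2.1 holds with $f(x,y)=x(y-x)$. Since $f(0,\cdot)=0$ and $f(x,0)=-x^2$, we have $\mathrm{EP}(C,f)=\{0\}$. The identity
$$F_\xi(x,y)+F_\xi(y,x)=-(x-y)^2$$
shows that each $F_\xi$ is pseudomonotone and strictly pseudomonotone.

In Algorithm 1 we have $K_n=C$. The function $v\mapsto(v-\xi_n)(w_n-v)$ has the unique maximizer $v_n=(w_n+\xi_n)/2\in C$. Therefore
$$g_n=\frac{w_n-\xi_n}{2},\qquad r_n=g_n^2,\qquad s_n=g_n,$$
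and (A4) holds with $M=1$. The point $w_n-\lambda_ns_n$ is a convex combination of $w_n$ and $\xi_n$, so it lies in $C$. Hence
$$w_{n+1}-\xi_n=\Big(1-\frac{\lambda_n}{2}\Big)(w_n-\xi_n).$$

As in Lemma 3.2, almost surely, for every $k$, there are $k$ consecutive samples equal to $1$ after time $k$. The iterate following such a block is within $2(1-a/2)^k$ of $1$. Thus $1$ is an accumulation point, and the same argument applies to $-1$. □

**Remark 4.1** In [7], assertion (II) is deduced from (I) by invoking the proof of [8, Corollary 2.4] to obtain $L\ne\emptyset$. That result concerns a single bifunction, whereas the sets $L_n$ come from different bifunctions. In Proposition 4.1, take $w_0=0$, $\lambda_0=1$, and $(\xi_0,\xi_1)=(1,-1)$. Then $L_0=[1/2,1]$ and $L_1=[-1,-1/4]$ are already disjoint.

The convergence claim for the learning algorithm in [7, Subsection 4.2] is derived from (III), so it is not established by that argument.

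### 4.2 Convergence under a common solution

Parts (ii) and (iii) of the next theorem replace (II) and (III). The set $C$ may be unbounded.

**Theorem 4.1** *Let Assumptions 2.1, 3.1, and 3.2 hold, and let $(w_n)$ be generated by Algorithm 1.*

- (i) *Almost surely, $(w_n)$ converges if and only if $L\ne\emptyset$, and in that case its limit lies in $S$. In particular, if $S=\emptyset$, then almost surely $(w_n)$ does not converge.*
- (ii) *If $F_\xi$ is pseudomonotone for almost every $\xi$ and $S\ne\emptyset$, then $(w_n)$ converges almost surely to a point of $S\subset\mathrm{EP}(C,f)$.*
- (iii) *Let $F_\xi$ be strictly pseudomonotone for almost every $\xi$. Then the conclusion of (III), namely that $\mathrm{EP}(C,f)$ consists of one point and $(w_n)$ converges to it almost surely, holds if and only if $S\ne\emptyset$.*

*Proof* (i) By Theorem 3.1 and Lemma 3.2, it suffices to consider a typical sample for which $(w_n)$ converges. Then $(w_n)$ is bounded, and hence so is $(v_n)$. Inequality (1) with $u=v_n\in L_n$ gives
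$$a(2-b)\|s_n\|^2\le\langle w_n-w_{n+1},\,w_n+w_{n+1}-2v_n\rangle\to0 .$$
By Lemma 3.3, the limit of $(w_n)$ lies in $S\cap L$.

(ii) Fix $u\in S$. Almost surely, for every $n$, the bifunction $F_{\xi_n}$ is pseudomonotone and $u\in\mathrm{EP}(C,F_{\xi_n})$. Then $F_{\xi_n}(u,v_n)\ge0$, and so $F_{\xi_n}(v_n,u)\le0$. Thus $u\in L$, and Theorem 3.1 applies.

(iii) Necessity follows from (i). Conversely, let $u\in S$ and $x\in C\setminus\{u\}$. For almost every $\xi$ we have $F_\xi(u,x)\ge0$, and therefore $F_\xi(x,u)<0$. Hence $f(x,u)<0$, so $x\notin\mathrm{EP}(C,f)$. It follows that $\mathrm{EP}(C,f)=S=\{u\}$. A strictly pseudomonotone bifunction that vanishes on the diagonal is pseudomonotone, so (ii) gives $w_n\to u$ almost surely. □

**Remark 4.2** If $C$ is bounded and $\mathrm{EP}(C,f)$ is a single point, the conclusion of (II) forces convergence. By Theorem 4.1(i), the condition $S\ne\emptyset$ is then necessary for (II) as well.

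Without uniqueness it need not be necessary. Take $C$ and $\xi$ as in Proposition 4.1, and let $F_\xi(x,y):=\xi(y-x)$. Then $\mathrm{EP}(C,F_\xi)=\{-\xi\}$, so $S=\emptyset$. However, $f=0$ and $\mathrm{EP}(C,f)=C$, so the conclusion of (II) holds trivially. These bifunctions are strictly pseudomonotone, which shows that the uniqueness claim in (III) also fails.

## 5 Conclusion and future work

We proved the nonmonotone part of [7, Theorem 3.1] under its original hypotheses, using the Fejér inequality, Minty's argument, and the occurrence of prescribed blocks in an independent sample. The proof also shows that the whole sequence converges to a common solution of the sampled problems. The two pseudomonotone parts are false as stated. They hold when a common solution exists, and without one the iterates almost surely fail to converge.

Our argument gives no convergence rate. It would be useful to quantify it, and to determine which changes to Algorithm 1, such as growing sample batches or vanishing step sizes, solve Problem 2.1 when there is no common solution.
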